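# The number of conjugate gradient steps needed for global convergence of the semi-smooth Newton method applied to frictionless contact problems with a maximum principle

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the dual semi-smooth Newton method with warm-started conjugate gradient steps as the inner solver, without any line search or feasibility test. The contact is frictionless, the inverse of the dual Hessian is an M-matrix, and the arithmetic is exact. With geometrically decreasing inner tolerances, the method converges globally and R-linearly. With a fixed number $s$ of inner steps, there is a sharp threshold. Let $\kappa$ bound the condition number of the Hessian, and let the parameter of the method be at most twice the reciprocal of its largest eigenvalue. Global R-linear convergence holds if $s\ge\frac14\sqrt\kappa\ln\kappa+3\sqrt\kappa$. If $5\le s\le\frac14\sqrt\kappa\ln\kappa-C\sqrt\kappa$, where $C$ is an absolute constant, there is an algebraic problem of the same class on which the iterations oscillate forever.

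**Keywords** Contact problem · Semi-smooth Newton method · Conjugate gradient method · M-matrix · Convergence rate

**Mathematics Subject Classification** 65K10 · 65F10 · 90C33 · 74M15

## 1 Introduction

The semi-smooth Newton method (SSNM) for a discrete contact problem alternates between predicting the contact zone and solving a linear system. If the systems are solved exactly, it converges from any initial point when the stiffness matrix is an M-matrix [9]. For general positive definite matrices it may cycle [5]; see also [2]. Its behavior under mesh refinement is studied in [13]. In large computations, the inner systems are solved only approximately, usually by the conjugate gradient method (CGM).

Kučera, Motyčková, and Markopoulos [11] proposed such an implementation in dual variables, Algorithm ISSNM. They proved an R-linear rate for a modified algorithm that keeps all iterations feasible and decreases the cost function, in the spirit of [6]. The unmodified algorithm was faster in their experiments, but it was left without a convergence theorem. They also tested a variant SSNM(5) with five CGM steps per Newton step. This suggests the following question. *If the exact method converges globally because of the maximum principle, how many CGM steps per Newton step preserve this property?*

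Earlier results do not answer it. The inexact Newton theory of [12,10] controls the inner residuals and, for full steps, gives local convergence. The closest global result is due to Curtis and Han [4]. They treat M-matrices and their perturbations, but they adapt the inner accuracy and the update of the active set to each other. In dynamic programming, vanishing evaluation errors are known to be harmless [3], and so is a fixed number of inner steps of an order-preserving iteration [14]. The CGM does not preserve order. Other combinations of the CGM with active sets are studied in [15,16], and [16] contains an example in which one of them fails for a general matrix. To our knowledge, the number of CGM steps that the unmodified method needs has not been determined.

We show that for frictionless problems with a maximum principle, and for the parameter range of [11], this number is
$$\tfrac14\sqrt\kappa\,\ln\kappa+O(\sqrt\kappa)$$
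in the worst case, where $\kappa$ bounds the condition number of the dual Hessian. Sections 2 and 3 introduce the problem and the algorithm. Section 4 proves global R-linear convergence, both for the tolerances of [11] and for sufficiently many CGM steps. Section 5 constructs the matching counterexamples, including one for SSNM(5). Their parameters are verified in the Appendix.

We write $\|\cdot\|$ for the Euclidean norm and $\|y\|_B^2=y^\top By$ for a symmetric positive definite $B$. The vectors $y^+,y^-\ge0$ are the positive and negative parts of $y$. Index sets used as subscripts denote subvectors and submatrices. The arithmetic is exact throughout.

## 2 Algebraic contact problems with a maximum principle

Let $K$ be a symmetric positive definite stiffness matrix, $f$ the load, and $Nu\le d$ the non-penetration condition, where $N$ has full row rank $m$. Put $A=NK^{-1}N^\top$ and $b=NK^{-1}f-d$. The dual problem reads
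$$\lambda^*=\arg\min_{\lambda\ge0}q(\lambda),\qquad q(\lambda)=\tfrac12\lambda^\top A\lambda-b^\top\lambda. \tag{2.1}$$
This is problem (2.9) of [11] with zero slip bound. With $r(\lambda)=A\lambda-b$, its solution is characterized by
$$\lambda^*\ge0,\qquad r(\lambda^*)\ge0,\qquad r(\lambda^*)^\top\lambda^*=0.$$
Let $\sigma_{\min},\sigma_{\max}$ be the extreme eigenvalues of $A$, and let $\kappa>1$ be an upper bound for $\kappa(A)=\sigma_{\max}/\sigma_{\min}$. We assume the discrete maximum principle:

**(M)** The off-diagonal entries of $S=A^{-1}$ are non-positive.

This holds if $K$ is an M-matrix and $N$ selects the contact unknowns, since $S$ is then a Schur complement of $K$. An example is the scalar Signorini problem with linear elements on a non-obtuse triangulation.

Assumption (M) gives $(y^+)^\top Sy^-\le0$. Hence
$$\|y^+\|_S^2\le(y^+)^\top Sy,\qquad \|y^+\|_S\le\|y\|_S. \tag{2.2}$$
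We also use, without further comment,
$$\|Ay\|_S=\|y\|_A,\qquad \|y\|\le\sqrt{\sigma_{\max}}\,\|y\|_S,\qquad \sqrt{\sigma_{\min}}\,\|y\|\le\|y\|_A .$$

## 3 Inexact semi-smooth Newton method

As in [11], an index is called active if contact is predicted there, so that its multiplier is a free unknown. We omit the outer stopping test.

**Algorithm** Given $\lambda^0\in\mathbb R^m$ and $\rho>0$, repeat for $k\ge0$:

(*Step 1*) Set $\mathcal A_{k+1}=\{i:\lambda_i^k-\rho r_i(\lambda^k)\ge0\}$, and let $\mathcal I_{k+1}$ be its complement.

(*Step 2*) Let $\lambda^{k+1,0}$ agree with $\lambda^k$ on $\mathcal A_{k+1}$ and vanish on $\mathcal I_{k+1}$.

(*Step 3*) Starting from $\lambda^{k+1,0}$, use the unpreconditioned CGM to compute an approximation $\lambda^{k+1}$ of
$$\mu^{k+1}=\arg\min\{q(\lambda):\lambda_{\mathcal I_{k+1}}=0\}.$$

In Algorithm ISSNM of [11], the CGM is terminated by a tolerance that depends on two parameters $r_{tol},c_{fact}\in(0,1)$. We need only the following consequence of that rule:
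$$\|r_{\mathcal A_k}(\lambda^k)\|\le r_{tol}\,c_{fact}^{\,k-1}\|b\|,\qquad k\ge1. \tag{3.1}$$
In Algorithm SSNM($s$), the CGM performs $s$ steps, or fewer if it reaches $\mu^{k+1}$ earlier.

We recall two properties of the CGM for a symmetric positive definite matrix $B$ [8]. After $s$ steps, an initial error $y$ becomes $p(B)y$, where $p$ minimizes $\|p(B)y\|_B$ among polynomials of degree at most $s$ with $p(0)=1$. Moreover, the Euclidean norm of the error never increases.

Step 2 may increase the energy norm of the error by a factor of order $\sqrt\kappa$. The next lemma shows that this factor does not appear in the result of Step 3. Estimates of the CGM error in mixed norms are classical, see e.g. [1]. We prove the form that we need.

**Lemma 1** *Let*
$$\psi=\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad \gamma_s=\frac2{\sinh s\psi}.$$
*Algorithm SSNM($s$) satisfies*
$$\|\lambda^{k+1}-\mu^{k+1}\|_A\le\gamma_s\sqrt{\sigma_{\min}}\,\|\lambda^{k+1,0}-\mu^{k+1}\|\le\gamma_s\|\lambda^k-\mu^{k+1}\|_A. \tag{3.2}$$

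*Proof* Put $\omega=e^{-\psi}$. The substitution
$$t=\sigma_{\min}\frac{1-2\omega\cos\varphi+\omega^2}{(1-\omega)^2}$$
maps $\varphi\in[0,\pi]$ onto $[\sigma_{\min},\kappa\sigma_{\min}]$. This interval contains the spectrum of every principal submatrix of $A$.

The function $R(t)=\sum_{j=-s}^s\omega^{s-j}\cos j\varphi$ is a polynomial in $t$ of degree at most $s$. It is the real part of a geometric sum, so $|R(t)|\le(1+\omega^{2s+1})/|1-\omega e^{\mathrm i\varphi}|$. Therefore, on the interval,
$$\sqrt t\,|R(t)|\le\sqrt{\sigma_{\min}}\,\frac{1+\omega^{2s+1}}{1-\omega}.$$
The point $t=0$ corresponds to $\cos\varphi=\cosh\psi$. As $\cosh j\psi\ge\omega^{-j}/2$, we have
$$R(0)\ge\frac{\omega^{-s}(1-\omega^{4s+2})}{2(1-\omega^2)}.$$
Thus $p=R/R(0)$ satisfies
$$\sqrt t\,|p(t)|\le\sqrt{\sigma_{\min}}\,\frac{2(1+\omega)\omega^s}{1-\omega^{2s+1}}\le\gamma_s\sqrt{\sigma_{\min}},$$
which proves the first inequality. The second holds because $\lambda^{k+1,0}-\mu^{k+1}$ arises from $\lambda^k-\mu^{k+1}$ by setting some entries to zero. □

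## 4 Global convergence rate

We assume (M) throughout this section and put $\beta=\rho\sigma_{\max}$. For $k\ge1$, define
$$w^k=r(\mu^k),\qquad Q_k=q(\lambda^*)-q(\mu^k),$$
$$e_k=\|\lambda^k-\mu^k\|_A,\qquad \delta_k=\|\mu^{k+1}-\mu^k\|_A,\qquad \Delta_k=\|\mu^k-\lambda^*\|_A.$$
The gap $w^k$ vanishes on $\mathcal A_k$, while $\lambda^k$ and $\mu^k$ vanish on $\mathcal I_k$.

For exact inner solutions, the gaps are non-negative from the second step on [9]. The following lemma is a stable version of this fact. Only the last inner error enters the bound.

**Lemma 2** *For $k\ge1$,*
$$\|(w^{k+1})^-\|\le(2+\beta)\sqrt{\sigma_{\max}}\,e_k.$$

*Proof* Put $\xi=A(\lambda^k-\mu^k)$ and $r=r(\lambda^k)=w^k+\xi$, so that $\|\xi\|_S=e_k$. We have $r_i=\xi_i$ for $i\in\mathcal A_k$ and $\lambda^k_i=0$ for $i\in\mathcal I_k$. Considering these two cases in Step 1 gives
$$r_i\le\xi_i^+\quad\text{on }\mathcal A_{k+1},\qquad\qquad \lambda_i^k\le\rho\xi_i^+\ \text{ and }\ r_i\ge-\xi_i^-\quad\text{on }\mathcal I_{k+1}. \tag{4.1}$$

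Let $y=r-\xi^+-w^{k+1}$. By (4.1), $y^+$ is supported in $\mathcal I_{k+1}$, where $\mu^{k+1}$ vanishes. Since $Sy=\lambda^k-\mu^{k+1}-S\xi^+$, (2.2) and (4.1) yield
$$\|y^+\|_S^2\le\rho\,(y^+)^\top\xi^+-(y^+)^\top S\xi^+\le(\beta+1)\,e_k\,\|y^+\|_S .$$
Hence $\|y^+\|\le(1+\beta)\sqrt{\sigma_{\max}}\,e_k$. Finally, $w^{k+1}=0$ on $\mathcal A_{k+1}$, and $w^{k+1}=r-\xi^+-y\ge-|\xi|-y^+$ on $\mathcal I_{k+1}$. □

The next lemma shows that $q(\mu^k)$ increases toward $q(\lambda^*)$, up to terms that are quadratic in the inner errors. Such an increase of the cost function was observed numerically in [11].

**Lemma 3** *Let $k\ge2$ and $\nu_k=(2+\beta)\sqrt\kappa\,(e_k+e_{k-1})$. Then*
$$Q_{k+1}\le Q_k-\tfrac14\delta_k^2+\nu_k^2, \tag{4.2}$$
$$\tfrac14\Delta_k^2-\nu_k^2\le Q_k\le\kappa\delta_k^2+\nu_k^2. \tag{4.3}$$

*Proof* Let $\xi$ be as in the previous proof. Taylor's formula gives
$$Q_k-Q_{k+1}=\tfrac12\delta_k^2+(w^k)^\top(\mu^{k+1}-\mu^k).$$
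Only indices in $\mathcal J=\mathcal I_k\cap\mathcal A_{k+1}$ contribute to the last term. For them, $w_i^k+\xi_i\le0$, so that $|w_i^k|\le|\xi_i|+(w_i^k)^-$. By Lemma 2, $\|w^k_{\mathcal J}\|\le\sqrt{\sigma_{\min}}\,\nu_k$. Hence $Q_k-Q_{k+1}\ge\frac12\delta_k^2-\nu_k\delta_k$, which implies (4.2).

Next, $\lambda^*-\mu^k\ge0$ on $\mathcal I_k$. Lemma 2 therefore gives
$$Q_k=\tfrac12\Delta_k^2+(w^k)^\top(\lambda^*-\mu^k)\ge\tfrac12\Delta_k^2-\nu_k\Delta_k .$$
This implies the lower bound in (4.3).

For the upper bound, put $w^*=r(\lambda^*)$. We have $w^*\ge0$, $(w^*)^\top\lambda^*=0$, and $(w^k)^\top(\mu^k)^-=0$. Thus
$$Q_k=-\tfrac12\Delta_k^2-(w^*)^\top\mu^k\le-\tfrac12\Delta_k^2+(w^*-w^k)^\top(\mu^k)^-\le\tfrac12\sigma_{\max}\|(\mu^k)^-\|^2,$$
where we used $\|w^*-w^k\|\le\sqrt{\sigma_{\max}}\,\Delta_k$.

The vector $(\mu^k)^-$ is supported in $\mathcal A_k$. On $\mathcal A_k\cap\mathcal I_{k+1}$, it is bounded by $|\mu^k-\mu^{k+1}|$. On $\mathcal A_k\cap\mathcal A_{k+1}$, we have $\lambda_i^k-\rho\xi_i\ge0$, so it is bounded by $|(I-\rho A)(\lambda^k-\mu^k)|$. Consequently,
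$$\sqrt{\sigma_{\max}}\,\|(\mu^k)^-\|\le\sqrt\kappa\,\bigl(\delta_k+(1+\beta)e_k\bigr)\le\sqrt\kappa\,\delta_k+\nu_k ,$$
and the upper bound follows. □

We first apply these estimates to the tolerances of [11].

**Theorem 1** *Let (M) hold, and let $\lambda^0\in\mathbb R^m$, $\rho>0$, and $r_{tol},c_{fact}\in(0,1)$ be arbitrary. If the inner solutions satisfy (3.1), then $\lambda^k\to\lambda^*$ and*
$$\limsup_{k\to\infty}\|\lambda^k-\lambda^*\|^{1/k}\le\max\Bigl\{\bigl(1-\tfrac1{4\kappa}\bigr)^{1/2},\,c_{fact}\Bigr\}.$$

*Proof* We have $e_k\le\|r_{\mathcal A_k}(\lambda^k)\|/\sqrt{\sigma_{\min}}$, so $e_k$ and $\nu_k$ are $O(c_{fact}^k)$. Lemma 3 gives
$$Q_{k+1}\le\bigl(1-\tfrac1{4\kappa}\bigr)Q_k+2\nu_k^2 .$$
For every $\eta$ larger than the stated maximum, it follows that $Q_k\le C\eta^{2k}$ with some $C$. It remains to use $\Delta_k^2\le4(Q_k+\nu_k^2)$ and $\|\lambda^k-\lambda^*\|_A\le\Delta_k+e_k$. □

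With a fixed number of CGM steps, the inner errors are not known in advance to vanish. They have to be controlled together with $Q_k$.

**Theorem 2** *Let (M) hold, $\kappa(A)\le\kappa$, $\rho>0$, and*
$$\sinh s\psi\ge20(2+\beta)\sqrt\kappa. \tag{4.4}$$
*For every $\lambda^0\in\mathbb R^m$, there is a constant $C_0$ such that Algorithm SSNM($s$) satisfies*
$$\|\lambda^k-\lambda^*\|_A\le C_0\bigl(1-\tfrac1{9\kappa}\bigr)^{k/2},\qquad k\ge0.$$
*Condition (4.4) holds if $\rho\le2\sigma_{\max}^{-1}$ and $s\ge\frac14\sqrt\kappa\ln\kappa+3\sqrt\kappa$.*

*Proof* Put $E_k=(2+\beta)^2\kappa\,e_k^2$, so that $\nu_k^2\le2E_k+2E_{k-1}$. Condition (4.4) means $(2+\beta)\sqrt\kappa\,\gamma_s\le1/10$; in particular, $\gamma_s\le1/20$. Lemma 1 gives $e_{k+1}\le\gamma_s(e_k+\delta_k)$, whence
$$E_{k+1}\le\tfrac1{200}E_k+\tfrac1{50}\delta_k^2 .$$

For $k\ge2$, define $V_k=Q_k+6E_k+3E_{k-1}$. By (4.2),
$$V_k-V_{k+1}\ge\tfrac14\delta_k^2+E_k+E_{k-1}-6E_{k+1}\ge0.13\,\delta_k^2+0.97\,E_k+E_{k-1}.$$
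By (4.3),
$$\tfrac14\Delta_k^2+4E_k\le V_k\le\kappa\delta_k^2+8E_k+5E_{k-1}.$$
Hence $0\le V_{k+1}\le(1-\frac1{9\kappa})V_k$. Since $E_k\ge4e_k^2$, we obtain
$$\|\lambda^k-\lambda^*\|_A^2\le(\Delta_k+e_k)^2\le5V_k\le5V_2\bigl(1-\tfrac1{9\kappa}\bigr)^{k-2}.$$

For the last assertion, note that $\psi\ge2/\sqrt\kappa$. The assumed bound on $s$ gives $s\psi\ge\frac12\ln\kappa+6$, and so $\sinh s\psi\ge80\sqrt\kappa$. □

*Remark 1* The proof applies to any inner solver satisfying $e_{k+1}\le\gamma\|\lambda^k-\mu^{k+1}\|_A$ with $10(2+\beta)\sqrt\kappa\,\gamma\le1$. In particular, the number of CGM steps may vary, provided it is at least $s$.

*Remark 2* Consider the Tresca problem of [11], and suppose that its full dual Hessian satisfies (M). If the upper friction bounds are selected in only finitely many iterations, the algorithm eventually coincides with the one above, up to a translation. Theorems 1 and 2 then apply. The limit satisfies the upper bounds as well, so it solves the Tresca problem.

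## 5 Non-convergence below the threshold

We construct two identical, weakly coupled subsystems. Each has one critical node, at which there is no contact in the solution. When one critical node is correctly removed from the active set, the following $s$ CGM steps are almost exact. Their small error, however, lies in the other subsystem and signals a penetration at the other critical node. That node becomes active, and the roles are exchanged. The construction uses the known sensitivity of the CGM to the splitting of eigenvalues into tight clusters [7].

### 5.1 The model problem

Let $0<t_1<\dots<t_s$, let $a_1,\dots,a_s>0$, and let $\alpha\ge1$. Define
$$D=\operatorname{diag}(t_j),\qquad v_j=\sqrt{a_j/t_j},\qquad P(t)=\prod_j(1-t/t_j),\qquad c_j=t_j^2P'(t_j),$$
$$W=\Bigl(\sum_ja_j\Bigr)^{1/2},\qquad G=\Bigl(\sum_ja_jc_j^2\Bigr)^{1/2},\qquad \varepsilon=\frac{4\alpha}{WG}.$$
Our conditions will ensure $\varepsilon t_s<1$, so that
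$$H=\begin{pmatrix}D^{-1}&-\varepsilon I\\-\varepsilon I&D^{-1}\end{pmatrix}^{-1}$$
is positive definite. For $X=(x_1,x_2,z_1,z_2)\in\mathbb R\times\mathbb R\times\mathbb R^s\times\mathbb R^s$, put $\zeta=(z_1+x_1v,\ z_2+x_2v)$. Define $A$ and $q$ by
$$\|X\|_A^2=\alpha(x_1^2+x_2^2)+\zeta^\top H\zeta,\qquad q=\tfrac12\|X\|_A^2+\alpha(x_1+x_2). \tag{5.1}$$

We now bring this problem into the form (2.1). Let $A_0$ be the matrix of the form $\alpha x^2+(z+xv)^\top D(z+xv)$ on $\mathbb R^{1+s}$. Block inversion shows that $A^{-1}$ consists of two copies of
$$A_0^{-1}=\frac1\alpha\binom1{-v}\binom1{-v}^{\!\top}+\begin{pmatrix}0&0\\0&D^{-1}\end{pmatrix},$$
coupled by the blocks $-\varepsilon I$ between $z_1$ and $z_2$. Householder reduction and changes of signs give an orthogonal $U$ such that $\operatorname{diag}(1,U)\,A_0^{-1}\operatorname{diag}(1,U)^\top$ is tridiagonal with non-positive off-diagonal entries.

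Fix $L\ge\max\{1,\|v\|\}$, let $\mathbf 1$ be the vector of ones, and set
$$\lambda=\bigl(x_1,\ x_2,\ Uz_1+(L+3)\mathbf 1,\ Uz_2+(L+3)\mathbf 1\bigr).$$
The coupling blocks remain $-\varepsilon I$. In the variables $\lambda$, we thus have a problem (2.1) satisfying (M), with $m=2s+2$. Its solution corresponds to $X=0$, where the gradient is $(\alpha,\alpha,0,0)$.

Let $0<\rho\le2\sigma_{\max}^{-1}$, so that $\|I-\rho A\|\le1$. Whenever $\|X\|\le L+2$, Step 1 makes the last $2s$ indices active. The CGM is invariant under orthogonal changes of its free variables, so we may work with $X$. Three faces will occur:

| face | fixed variables | minimizer of $q$ |
|---|---|---|
| $F_0$ | $x_1=x_2=0$ | $0$ |
| $F_1$ | $x_2=0$ | $X^{(1)}=(-1,0,v,0)$ |
| $F_2$ | $x_1=0$ | $X^{(2)}=(0,-1,0,v)$ |

Put $\bar a=\min\{1,a_1,\dots,a_s\}$. For a small $\theta>0$, we impose four conditions:

**(C1)** $\displaystyle\sum_ja_jc_j\le-\tfrac12WG$.

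**(C2)** $\displaystyle\varepsilon t_i\Bigl(1+\sum_{j\ne i}\frac{t_i}{|t_i-t_j|}\Bigr)\le\theta$ for every $i$.

**(C3)** $\displaystyle\varepsilon^2\sum_i\sum_{j\ne i}\frac{a_ic_i^2}{a_jc_j^2}\,\frac{t_i^2t_j^2}{(t_i-t_j)^2}\le\theta^2$.

**(C4)** On $F_1$ and $F_2$, $s$ CGM steps map every initial error $y$ to an error $y'$ with $\displaystyle\|y'\|_A\le\frac{\theta\sqrt{\bar a}}{15L}\|y\|$.

### 5.2 Oscillation of the iterations

**Lemma 4** *There is an absolute constant $\theta_0\in(0,\frac12)$ with the following property. Let (C1)–(C3) hold with $\theta\le\theta_0$, and let $z=(z_1,z_2)$ satisfy*
$$|z_{1j}-v_j|+|z_{2j}|\le\theta v_j\qquad\text{for all }j. \tag{5.2}$$
*Then $s$ CGM steps on $F_0$, started from $z$, produce a point at which*
$$\frac{\partial q}{\partial x_1}>0>\frac{\partial q}{\partial x_2}.$$

*Proof* All implied constants are absolute, and vector remainders are measured in $\|\cdot\|_H$.

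The Hessian on $F_0$ is $H$. It is diagonal in the coordinates $z_{1j}\pm z_{2j}$, with eigenvalues $t_j^\pm=t_j/(1\mp\varepsilon t_j)$. By (5.2), both of these coordinates of $z$ equal $v_j(1+O(\theta))$. By (C2), $t_j^\pm=t_j(1+O(\theta))$, and hence
$$y^\top Hy'=y_1^\top Dy_1'+y_2^\top Dy_2'+O(\theta)\|y\|_H\|y'\|_H \tag{5.3}$$
for all $y,y'\in\mathbb R^{2s}$. Condition (C2) also gives
$$t_j^\pm-t_j=\pm\varepsilon t_j^2(1+O(\theta)),\qquad \frac{P(t_j^\pm)}{t_j^\pm-t_j}=P'(t_j)\prod_{i\ne j}\frac{t_j^\pm-t_i}{t_j-t_i}=P'(t_j)(1+O(\theta)).$$
Thus $P(t_j^\pm)=\pm\varepsilon c_j(1+O(\theta))$. With $\hat v_j=c_jv_j$, this yields
$$P(H)z=(0,\varepsilon\hat v)+O(\theta\varepsilon G),\qquad \|\hat v\|_D=G. \tag{5.4}$$

Now let $h$ be a polynomial of degree at most $s$ with $h(0)=0$. Put $[h]^2=\sum_ja_jh(t_j)^2=\|h(D)v\|_D^2$. Interpolation at $0,t_1,\dots,t_s$ gives
$$h=\sum_jh(t_j)\,\ell_j,\qquad \ell_j(t)=\frac{t\,t_jP(t)}{c_j(t-t_j)}.$$
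The preceding estimates show that $\ell_i(t_i^\pm)=1+O(\theta)$ and, for $j\ne i$,
$$\ell_j(t_i^\pm)=O\Bigl(\varepsilon\,\frac{|c_i|}{|c_j|}\,\frac{t_it_j}{|t_i-t_j|}\Bigr).$$
By the Cauchy–Schwarz inequality and (C3),
$$\sum_ia_i\bigl(h(t_i^\pm)-h(t_i)\bigr)^2=O(\theta^2[h]^2).$$
Consequently,
$$h(H)z=(h(D)v,0)+O(\theta[h]). \tag{5.5}$$

The CGM result $z'$ equals $P(H)z$ minus its $H$-orthogonal projection onto the space of all such vectors $h(H)z$. By (5.3)–(5.5), this projection has norm $O(\theta\varepsilon G)$. Therefore
$$z'=(0,\varepsilon\hat v)+O(\theta\varepsilon G).$$
Finally, $\|v\|_D=W$ and $\varepsilon WG=4\alpha$. Using (5.1), (5.3), and (C1), we obtain
$$\frac{\partial q}{\partial x_1}=\alpha+(v,0)^\top Hz'=\alpha+O(\theta\alpha),$$
$$\frac{\partial q}{\partial x_2}=\alpha+(0,v)^\top Hz'=\alpha+\varepsilon\sum_ja_jc_j+O(\theta\alpha)\le-\alpha+O(\theta\alpha).$$
The assertion follows for small $\theta_0$. □

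For $i=1,2$, let
$$B_i=\{X\in F_i:\ \|X-X^{(i)}\|_A\le\theta\sqrt{\bar a}/3\}.$$

**Lemma 5** *Let (C1)–(C4) hold with $\theta=\min\{\theta_0,1/(2L)\}$, and let $0<\rho\le2\sigma_{\max}^{-1}$. From any point of $B_1$, Algorithm SSNM($s$) reaches $B_2$ in one or two iterations, and conversely.*

*Proof* Let $X\in B_1$. Since $\alpha\ge1$ and $H-\frac12\operatorname{diag}(D,D)$ is positive definite, we have
$$|x_1+1|\le\theta/3,\qquad |\zeta_{1j}|+|\zeta_{2j}|\le\tfrac23\theta\sqrt{\bar a/t_j}\le\tfrac23\theta v_j .$$
Hence (5.2) holds, $\|X-X^{(1)}\|<1$, and $\|X\|\le L+2$. Moreover,
$$x_1-\rho\frac{\partial q}{\partial x_1}=-1+\bigl((I-\rho A)(X-X^{(1)})\bigr)_1<0.$$
The first index is therefore inactive, and the next face is $F_2$ or $F_0$.

If it is $F_2$, the initial CGM error has Euclidean norm at most $(L+2)+(L+1)\le5L$. By (C4), the next iteration lies in $B_2$.

If it is $F_0$, the CGM does not increase the Euclidean norm of $X$, so the next iteration has norm at most $L+2$. By Lemma 4, Step 1 then selects $F_2$. The argument of the first case shows that the following iteration lies in $B_2$.

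The converse follows by symmetry. □

**Theorem 3** *There is an absolute constant $C$ with the following property. Let $s$ be an integer with*
$$5\le s\le\tfrac14\sqrt\kappa\ln\kappa-C\sqrt\kappa .$$
*Then there are a problem (2.1) satisfying (M), with $m=2s+2$ and $\kappa(A)\le\kappa$, and a point $\lambda^0\ge0$, such that Algorithm SSNM($s$) does not converge for any $\rho\in(0,2\sigma_{\max}^{-1}]$.*

*Proof* In the Appendix we choose, for each $s\ge5$, parameters that satisfy the assumptions of Lemma 5. They give $\kappa(A)\le\kappa_s$, where
$$s=\tfrac14\sqrt{\kappa_s}\ln\kappa_s+O(\sqrt{\kappa_s})\qquad\text{as }s\to\infty.$$
Put $\Phi(\kappa)=\sqrt\kappa\,(\frac14\ln\kappa-C)$, and take $C$ so large that $\Phi(\kappa_s)\le s$ for all $s\ge5$. The function $\Phi$ is strictly increasing where it is positive. Hence $s\le\Phi(\kappa)$ implies $\kappa_s\le\kappa$.

At $X^{(1)}$ we have $\partial q/\partial x_2=\alpha>0$, so Step 1 selects $F_0$. Let $\lambda^0$ correspond to the resulting iteration. It does not depend on $\rho$, and it is feasible because $x_1=x_2=0$ and $\|X\|\le L+2$. By Lemma 5, the subsequent iterations visit each of the disjoint compact sets $B_1$ and $B_2$ infinitely often. □

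Theorems 2 and 3 together answer the question of Section 1.

**Corollary 1** *Let $s^*(\kappa)$ be the smallest positive integer such that, for every $s\ge s^*(\kappa)$, Algorithm SSNM($s$) converges to $\lambda^*$ for all problems (2.1) satisfying (M) and $\kappa(A)\le\kappa$, all $\rho\in(0,2\sigma_{\max}^{-1}]$, and all $\lambda^0$. Then*
$$s^*(\kappa)=\tfrac14\sqrt\kappa\,\ln\kappa+O(\sqrt\kappa)\qquad\text{as }\kappa\to\infty.$$

*Remark 3* From the point $\lambda^0$ of Theorem 3, the exact SSNM passes through $X^{(2)}$ and reaches the solution in its second step. The oscillation is caused solely by truncating the CGM.

## 6 Conclusions and comments

For frictionless problems with a maximum principle, Algorithm ISSNM of [11] converges globally and R-linearly without modification. The decrease of its inner tolerances matters. No number of CGM steps independent of $\kappa$ can replace it, and neither can a fixed multiple of $\sqrt\kappa$. The critical number of steps is the one for which the Chebyshev bound on the inner error is of order $\kappa^{-1/2}$.

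These results concern the reliability of the unmodified method. They do not improve the worst-case operation count of the modified algorithm in [11]. The counterexamples are algebraic, and we do not claim that they arise from a particular finite element mesh. The cases $s\le4$ are not covered by Theorem 3. The convergence theorems do not cover general Lamé stiffness matrices or unrestricted two-sided friction.

## Appendix

**(A1) Parameters for large $s$.** Fix a large constant $\Gamma$ and let $s\to\infty$. The relations $\lesssim$ and $\asymp$ below hold with absolute constants once $s$ is large enough, depending on $\Gamma$.

Let $\psi(\cdot)$ be the function from Lemma 1. By monotonicity, there is a unique $\kappa_0>1$ with
$$\gamma:=\frac1{\cosh\bigl((s+1)\psi(\kappa_0)\bigr)}=\frac\Gamma{\sqrt{\kappa_0}}.$$
We have $\kappa_0\to\infty$ and $\psi(\kappa_0)=2\kappa_0^{-1/2}+O(\kappa_0^{-3/2})$. Hence, for fixed $\Gamma$,
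$$s=\tfrac14\sqrt{\kappa_0}\ln\kappa_0+O(\sqrt{\kappa_0}),\qquad \tau:=\frac{\sqrt{\kappa_0}}s\asymp\frac1{\ln\kappa_0}.$$

*Nodes.* Consider the Chebyshev points
$$t_j=1+(\kappa_0-1)\sin^2\frac{\varphi_j}2,\qquad \varphi_j=\frac{(2j-1)\pi}{2s+2},\qquad j=1,\dots,s+1.$$
Choose an odd $l$ with $|l-s/2|\le1$ and delete $t_{l+1}$. The remaining $s$ points are our nodes, and we keep their labels.

We have $t_j\gtrsim1+j^2\tau^2$. Concavity of the sine on $[0,\pi]$ gives $|\cos\varphi_i-\cos\varphi_j|\ge\pi^{-1}|\varphi_i-\varphi_j|\sin\varphi_i$. Therefore
$$\tau\sum_jt_j^{-3/4}\lesssim1,\qquad |t_i-t_j|\gtrsim\frac{\kappa_0|i-j|\sin\varphi_i}s,\qquad \sin\varphi_i\gtrsim\frac1s. \tag{A.1}$$
With the Chebyshev polynomial $T_{s+1}$,
$$P(t)=\frac{\gamma}{1-t/t_{l+1}}\,T_{s+1}\Bigl(\frac{\kappa_0+1-2t}{\kappa_0-1}\Bigr),\qquad |P'(t_j)|\asymp\frac{\gamma s}{|t_j-t_{l+1}|\sin\varphi_j}.$$
The last denominator is $\gtrsim\kappa_0/s$, as one sees by treating $\varphi_j\in[\pi/4,3\pi/4]$ and the other angles separately. For $j=l$, it is $\asymp\kappa_0/s$. Also, $P'(t_l)<0$ because $l$ is odd. Thus
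$$-c_l\asymp\gamma s^2\kappa_0,\qquad \frac{\gamma s\,t_j^2}{\kappa_0\sin\varphi_j}\lesssim|c_j|\lesssim|c_l|. \tag{A.2}$$

*Weights.* Put $\tilde a_j=\tau\kappa_0t_j^{-3/4}\sin^2\varphi_j$, and define
$$a_j=\tilde a_j\quad(j\ne l),\qquad a_l=\kappa_0/8,\qquad \alpha=1+\sum_j\frac{a_j}{t_j-1}.$$
Note that $1\le\tilde a_l\le a_l$ for large $s$, and that $t_l/\kappa_0\to1/2$. From $\sin^2\varphi_j=4(t_j-1)(\kappa_0-t_j)/(\kappa_0-1)^2$ and (A.1), we get
$$\sum_{j\ne l}a_j\lesssim\kappa_0^{3/4},\qquad \|v\|^2\le\alpha\lesssim1,\qquad \sum_j\frac{a_j}{\kappa_0-t_j}=\frac14+o(1). \tag{A.3}$$
Hence $L$, and with it $\theta$, can be fixed independently of $\Gamma$ and $s$.

*Conditions (C1) and (C2).* By (A.2) and (A.3), the term $j=l$ dominates each of the sums $W^2$, $G^2$, and $\sum a_jc_j$, with relative error $o(1)$. This proves (C1) and gives
$$\varepsilon\asymp\frac1{\kappa_0|c_l|}\asymp\frac1{\gamma s^2\kappa_0^2}.$$
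By (A.1), the left side of (C2) is $\lesssim\varepsilon\kappa_0s^2\ln s\asymp(\gamma\kappa_0)^{-1}\ln s$, which tends to zero.

*Condition (C3).* By (A.2) and $a_j\ge\tilde a_j$,
$$\frac{t_j^2}{a_jc_j^2}\lesssim\gamma^{-2}\,\tau\,t_j^{-5/4}.$$
Separating the terms with $t_j<t_i/2$ from the others and using (A.1), we obtain
$$\tau\sum_{j\ne i}\frac{t_j^{-5/4}\,t_i^2}{(t_i-t_j)^2}\lesssim1+\frac{\tau\,t_i^{3/4}s^2}{\kappa_0^2\sin^2\varphi_i}=1+\frac1{\tilde a_i}.$$
Moreover, $\sum_ia_i(1+1/\tilde a_i)\lesssim\kappa_0+s\lesssim\kappa_0$. The left side of (C3) is therefore
$$\lesssim\varepsilon^2c_l^2\gamma^{-2}\kappa_0\asymp(\gamma^2\kappa_0)^{-1}=\Gamma^{-2}.$$
We fix $\Gamma$ so large that (C3) holds.

*The spectrum.* The Schur complement of $D-\sigma I$ in $A_0-\sigma I$ equals
$$\alpha-\sigma-\sigma\sum_j\frac{a_j}{t_j-\sigma}.$$
It vanishes at $\sigma=1$, and it is negative at $\sigma=\kappa_0$ by (A.3). As $1<t_j<\kappa_0$, the smallest eigenvalue of $A_0$ is $1$, and the largest is below $\kappa_0$.

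The coupling perturbs the inverse by a matrix of norm $\varepsilon$, and $\varepsilon\kappa_0^2\to0$. Hence $\sigma_{\min}\le2$ and
$$\kappa(A)\le\frac{(1+\varepsilon)\kappa_0}{1-\varepsilon\kappa_0}\le\kappa_0+1=:\kappa_s .$$

*Condition (C4).* We have $s\psi(\kappa_0+1)=(s+1)\psi(\kappa_0)+o(1)$. The first inequality in (3.2) therefore gives $\|y'\|_A\lesssim\gamma\|y\|$. By (A.1), $\bar a\gtrsim\tau^3\kappa_0^{-3/4}$, so that
$$\gamma/\sqrt{\bar a}\lesssim\Gamma\,\tau^{-3/2}\kappa_0^{-1/8}\to0 .$$
Thus (C4) holds for all large $s$.

**(A2) Parameters for a fixed $s\ge5$.** This construction covers the finitely many values of $s$ not covered by (A1). Let $n$ be the largest even integer below $s$. For a small $\eta>0$ and a large $M$, put $\alpha=L=2$ and
$$t_j=1+j\eta,\quad v_j=\eta\quad(j\le n),\qquad\qquad t_{n+1}=M,\quad v_{n+1}=1.$$
If $s$ is even, add $t_s=2M$ and $v_s=\eta$. Set $a_j=t_jv_j^2$. We first fix $\eta$, depending on $s$, and then let $M\to\infty$.

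*Conditions (C1)–(C3).* For $j\le n$, the numbers $c_j$ have non-zero limits. As $n$ is even, $c_{n+1}$ is negative and of exact order $M^{n+1}$. For even $s$, we have $|c_s/c_{n+1}|\to2^{n+2}$ and $a_s/a_{n+1}=2\eta^2$. Hence (C1) holds for small $\eta$ and large $M$, and $\varepsilon$ is of exact order $M^{-n-2}$.

The left side of (C2) is $O(\varepsilon M)$. In (C3), the terms with $j\le n<i$ are $O(M^{-1})$, and all others are $O(\varepsilon^2M^2)$. Both conditions therefore hold for large $M$.

*Condition (C4).* By symmetry, it suffices to consider $F_1$. The implied constants now depend only on $s$. Up to a factor $1+O(\varepsilon M)$, the form $\|X\|_A^2$ equals
$$2x_1^2+\sum_jt_j(\zeta_{1j}^2+\zeta_{2j}^2),$$
while $\|X\|^2=x_1^2+\|\zeta_1-x_1v\|^2+\|\zeta_2\|^2$.

On the subspace where $\zeta_{1j}=\zeta_{2j}=0$ for $j>n$, the ratio of these forms is $1+O(\eta)$. This subspace has codimension $2(s-n)$. On all of $F_1$, Young's inequality gives
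$$\|X\|^2\le(1+O(\eta))\Bigl(2x_1^2+\sum_{j\le n}(\zeta_{1j}^2+\zeta_{2j}^2)\Bigr)+O(\eta^{-1})\sum_{j>n}(\zeta_{1j}^2+\zeta_{2j}^2),$$
so the ratio is at least $1-O(\eta)$ for large $M$.

By the minimax principle, the eigenvalues of the Hessian on $F_1$ lie in an interval $[1-O(\eta),1+O(\eta)]$, except for at most $2(s-n)$ eigenvalues $\sigma_i$ above it. The polynomial
$$p(t)=(1-t)^2\prod_i(1-t/\sigma_i)$$
has degree at most $4$ for odd $s$ and at most $6$ for even $s$. It is thus admissible for $s\ge5$, and it gives $\|y'\|_A=O(\eta^2)\|y\|$. As $\sqrt{\bar a}\ge\eta$, condition (C4) holds for small $\eta$. We take $\kappa_s=\kappa(A)$.

## References

1. *O. Axelsson, I. Kaporin*: On the sublinear and superlinear rate of convergence of conjugate gradient methods. Numer. Algorithms **25** (2000), 1–22.
2. *I. Ben Gharbia, J. Ch. Gilbert*: Nonconvergence of the plain Newton-min algorithm for linear complementarity problems with a P-matrix. Math. Program. **134** (2012), 349–364.
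3. *D. P. Bertsekas, J. N. Tsitsiklis*: Neuro-Dynamic Programming. Athena Scientific, Belmont, 1996.
4. *F. E. Curtis, Z. Han*: Globally convergent primal-dual active-set methods with inexact subproblem solves. SIAM J. Optim. **26** (2016), 2261–2283.
5. *F. E. Curtis, Z. Han, D. P. Robinson*: A globally convergent primal-dual active-set framework for large-scale convex quadratic optimization. Comput. Optim. Appl. **60** (2015), 311–341.
6. *Z. Dostál, J. Schöberl*: Minimizing quadratic functions subject to bound constraints with the rate of convergence and finite termination. Comput. Optim. Appl. **30** (2005), 23–43.
7. *A. Greenbaum*: Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences. Linear Algebra Appl. **113** (1989), 7–63.
8. *M. R. Hestenes, E. Stiefel*: Methods of conjugate gradients for solving linear systems. J. Res. Nat. Bur. Standards **49** (1952), 409–436.
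9. *M. Hintermüller, K. Ito, K. Kunisch*: The primal-dual active set strategy as a semismooth Newton method. SIAM J. Optim. **13** (2003), 865–888.
10. *C. Kanzow*: Inexact semismooth Newton methods for large-scale complementarity problems. Optim. Methods Softw. **19** (2004), 309–325.
11. *R. Kučera, K. Motyčková, A. Markopoulos*: The R-linear convergence rate of an algorithm arising from the semi-smooth Newton method applied to 2D contact problems with friction. Comput. Optim. Appl. **61** (2015), 437–461.
12. *J. M. Martínez, L. Qi*: Inexact Newton methods for solving nonsmooth equations. J. Comput. Appl. Math. **60** (1995), 127–145.
13. *I. P. A. Papadopoulos, M. Hintermüller*: Mesh-dependent iteration count growth in primal-dual active set strategies. arXiv:2607.26622 (2026).
14. *M. L. Puterman, M. C. Shin*: Modified policy iteration algorithms for discounted Markov decision problems. Management Sci. **24** (1978), 1127–1137.
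15. *T. Schmelzer, M. Stoll*: Non-negative conjugate gradients. arXiv:2607.22121 (2026).
16. *E. A. H. Vollebregt*: The bound-constrained conjugate gradient method for non-negative matrices. J. Optim. Theory Appl. **162** (2014), 931–953.
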